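\documentclass[preprint,11pt,letterpaper]{elsarticle}
\biboptions{authoryear}
\usepackage{amsmath,amssymb,amsthm,booktabs,fullpage}

\newtheorem{lem}{Lemma}
\newtheorem{thm}{Theorem}
\newtheorem{pro}{Proposition}
\theoremstyle{definition}
\newtheorem{rmk}{Remark}
\newtheorem{assumption}{Assumption}
\newtheorem{exmp}{Example}

\DeclareMathOperator*{\argmin}{arg\,min}
\DeclareMathOperator{\sgn}{sgn}
\newcommand{\bA}{\mathbf{A}}
\newcommand{\ba}{\mathbf{a}}
\newcommand{\bab}{\bar{\mathbf{a}}}
\newcommand{\bah}{\hat{\mathbf{a}}}
\newcommand{\bb}{\mathbf{b}}
\newcommand{\bc}{\mathbf{c}}
\newcommand{\be}{\mathbf{e}}
\newcommand{\bp}{\mathbf{p}}
\newcommand{\bq}{\mathbf{q}}
\newcommand{\bv}{\mathbf{v}}
\newcommand{\bx}{\mathbf{x}}
\newcommand{\bxh}{\hat{\mathbf{x}}}
\newcommand{\bzero}{\mathbf{0}}
\newcommand{\balpha}{\boldsymbol{\alpha}}
\newcommand{\bG}{\boldsymbol{\Gamma}}
\newcommand{\bGh}{\hat{\boldsymbol{\Gamma}}}
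\newcommand{\bpi}{\boldsymbol{\pi}}
\newcommand{\bOmega}{\boldsymbol{\Omega}}
\newcommand{\bTheta}{\boldsymbol{\Theta}}
\newcommand{\Glo}{\underline{\Gamma}}
\newcommand{\Ghi}{\overline{\Gamma}}
\newcommand{\norm}[1]{\lVert #1\rVert}

\begin{document}

\begin{frontmatter}

\title{Weak duality for the recovery of constraint parameters: a short proof of the Chan--Kaw theorems}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Inverse optimization models that recover the constraint coefficients of a linear program together with its cost vector are bilinear. Chan and Kaw showed that six such models, for nominal and robust forward problems, nevertheless reduce to at most $2m$ convex problems, where $m$ is the number of forward constraints. They treat the models one at a time, with the help of six lemmas. We derive all six reductions from a single lemma, which is proved by applying weak duality twice. The argument is self-contained, gives the same optimal values, optimal solutions and non-triviality guarantees, and needs at most $m$ convex problems for every model. One of the original closed form solutions is stated for an arbitrary norm but fails for some norms. We prove it for exactly those norms for which it is valid.
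\end{abstract}

\begin{keyword}
inverse optimization \sep robust optimization \sep linear programming \sep weak duality
\end{keyword}

\end{frontmatter}

\section{Introduction}

In inverse optimization (IO), a decision is observed and one looks for a \emph{forward problem} that explains it. When only the cost vector of a linear program is unknown, the task is well understood, both for observations that can be made optimal \citep{ahuja2001} and for those that cannot \citep{chan2019}. Unknown constraint coefficients are more troublesome, because they multiply the unknown dual variables.

\citet{chan2020}, hereafter CK, overcame this difficulty for three forward problems: nominal linear optimization (NLO), robust linear optimization with interval uncertainty (RLO-IU; \citealp{bental2000}), and robust linear optimization with cardinality constrained uncertainty (RLO-CCU; \citealp{bertsimas2004}). Each gives rise to a model that minimizes the duality gap (DG) and a model that stays close to a prior estimate while enforcing strong duality (SD). Their main result, stated model by model in their Theorems 1--6, is that each model can be solved by examining one forward constraint at a time. The survey of \citet{chan2021survey} describes this approach. Subsequent methods for constraint recovery, such as those of \citet{ghobadi2021} and \citet{ren2025}, address different models in which the objective is known. We are not aware of another proof of the CK theorems.

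The nominal proofs in CK are already short, and most of the work lies in the robust models. There, the DG models are transformed by a change of dual variables and a series of eliminations until the dual vector can be taken to be binary. For interval uncertainty, this step invokes a vertex theorem for disjoint bilinear programs. For cardinality constrained uncertainty, an auxiliary linear program is also solved by a case analysis. Each SD model then receives its own argument by contradiction.

In this paper, we avoid all of these steps. We fix the unknown constraint parameters and show that the smallest duality gap equals the smallest worst-case surplus of a constraint. One explicit primal point bounds every dual solution, and $m$ explicit dual points bound every primal solution. The DG models minimize the resulting quantity, and the SD models set it to zero.

The ingredients are known. Cost vectors normal to a single constraint appear in \citet{chan2019}, and in the nominal case our argument is the averaging argument of CK's Theorem 1. The explicit points come from the greedy solution of the continuous knapsack problem \citep{dantzig1957} and from its dual, on which the counterpart of \citet{bertsimas2004} is built. Essentially the same points occur in CK's feasibility proofs. The simplification consists in using them as certificates of optimality, within one system that contains all three forward problems.

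\subsection{Organization of paper and overview of main results}

Section \ref{sec:common} proves the reduction for all six models. Sections \ref{sec:nlo}--\ref{sec:ccu} write out the subproblems and obtain the statements of CK, as listed in Table \ref{tab:results}. We follow the numbering in the arXiv version of CK, and none of our proofs relies on a cited result.

\begin{table}[ht]
\centering
\begin{tabular}{llll}
\toprule
Model & Statement in CK & Proved in & Solution method \\
\midrule
NLO-DG & Theorem 1 & Section \ref{sec:nlodg} & $m$ convex problems \\
NLO-SD & Theorem 2 & Section \ref{sec:nlosd} & Closed form \\
RLO-IU-DG & Theorem 3 & Section \ref{sec:iudg} & $m$ convex problems \\
RLO-IU-SD & Theorem 4 & Section \ref{sec:iusd} & $m$ convex problems \\
RLO-CCU-DG & Theorem 5 & Section \ref{sec:ccudg} & Sorting, then $m$ convex problems \\
RLO-CCU-SD & Theorem 6 & Section \ref{sec:ccusd} & Sorting, then closed form \\
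\bottomrule
\end{tabular}
\caption{The six models. The last closed form requires Assumption \ref{as:norm}; any other norm is handled by at most $m$ convex problems.}
\label{tab:results}
\end{table}

Two of the original statements need a qualification. CK's Theorem 2 tacitly takes its weights to be nonnegative, and we make this explicit. CK's Theorem 6 is false for some norms (Example \ref{ex:counter}), and we prove it under a condition on the norm that is both necessary and sufficient. We add no other hypothesis.

\subsection{Notation}

Constraints are indexed by $I=\{1,\dots,m\}$ and variables by $J=\{1,\dots,n\}$. The rows of $\bA$ are $\ba_i$, the standard unit vectors are $\be_i$, and $\be$ is the all-ones vector. We write $x^+=\max\{x,0\}$ and use the convention $\sgn(0)=1$. Inequalities and positive parts of vectors are taken componentwise. The uncertain coefficients of row $i$ are indexed by $J_i\subseteq J$, and an unqualified sum $\sum_j$ in row $i$ runs over $J_i$. An infeasible minimization problem has value $+\infty$.

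\section{A common forward problem}\label{sec:common}

The forward problem minimizes $\bc^\intercal\bx$ subject to $\bA\bx\ge\bb$. Row $i$ must remain satisfied when its coefficients $a_{ij}$, $j\in J_i$, deviate by up to $\alpha_{ij}$, within a budget of $\Gamma_i$ deviations. The parameters are \emph{admissible} if $\balpha\ge\bzero$ and $0\le\Gamma_i\le|J_i|$ for all $i$. We put $\alpha_{ij}=0$ for $j\notin J_i$, and call $\tilde\ba$ a \emph{realization} of row $i$ if $|\tilde a_j-a_{ij}|\le\alpha_{ij}$ for all $j\in J$.

\subsection{Inverse optimization models}

Let $\bxh$ be the observed solution. The IO models require primal feasibility,
\begin{subequations}\label{P}
\begin{align}
& |\alpha_{ij}\hat x_j|\le u_{ij}\le y_{ij}+z_i,\quad y_{ij},z_i\ge0, && \forall j\in J_i,\ i\in I, \label{P1}\\
& \ba_i^\intercal\bxh-\sum_j y_{ij}-\Gamma_iz_i\ge b_i, && \forall i\in I, \label{P2}
\end{align}
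\end{subequations}
and normalized dual feasibility,
\begin{subequations}\label{D}
\begin{align}
& \be^\intercal\bpi=1,\quad \bpi\ge\bzero,\quad \lambda_{ij},\mu_{ij}\ge0, && \forall j\in J_i,\ i\in I, \label{D1}\\
& \lambda_{ij}+\mu_{ij}=\varphi_{ij}\le\pi_i,\quad \sum_j\varphi_{ij}\le\Gamma_i\pi_i, && \forall j\in J_i,\ i\in I, \label{D2}\\
& c_j=\sum_{i\in I}a_{ij}\pi_i+\sum_{i\colon j\in J_i}\alpha_{ij}(\lambda_{ij}-\mu_{ij}), && \forall j\in J. \label{D3}
\end{align}
\end{subequations}
One of $\bA,\balpha,\bG$ is unknown, and we denote it by $\theta$. The three settings of CK are as follows.
\begin{itemize}
\item \textbf{NLO:} $\theta=\bA$, with $J_i=\varnothing$ and $\Gamma_i=0$. The constraints reduce to $\bA\bxh\ge\bb$, $\bA^\intercal\bpi=\bc$, $\be^\intercal\bpi=1$ and $\bpi\ge\bzero$.
\item \textbf{RLO-IU:} $\theta=\balpha$, with $\Gamma_i=|J_i|$ and the additional constraints
\begin{equation}\label{IU}
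z_i=0,\quad y_{ij}=u_{ij},\quad \varphi_{ij}=\pi_i,\qquad\forall j\in J_i,\ i\in I.
\end{equation}
Substituting \eqref{IU} leaves CK's constraints: $u_{ij}\ge\pm\alpha_{ij}\hat x_j$, $\ba_i^\intercal\bxh-\sum_ju_{ij}\ge b_i$, $\lambda_{ij}+\mu_{ij}=\pi_i$, \eqref{D1} and \eqref{D3}.
\item \textbf{RLO-CCU:} $\theta=\bG$, with \eqref{P}--\eqref{D} as they stand.
\end{itemize}
Given a set $\bOmega$ of side constraints and a function $h$ measuring deviation from a prior, the two models are
\begin{align*}
\text{DG:}\quad & \text{minimize } \ \bc^\intercal\bxh-\bb^\intercal\bpi \ \text{ subject to } \ \theta\in\bOmega,\\
\text{SD:}\quad & \text{minimize } \ h(\theta) \ \text{ subject to } \ \bc^\intercal\bxh-\bb^\intercal\bpi=0.
\end{align*}
Both minimize over admissible $\theta$ and over all solutions of the constraints of the setting. We call $\bc^\intercal\bxh-\bb^\intercal\bpi$ the \emph{gap}.

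To describe the worst case for row $i$, let $\sigma_i=\ba_i^\intercal\bxh-b_i$ and $d_{ij}=\alpha_{ij}|\hat x_j|$. List $J_i$ in nonincreasing order of $d_{ij}$, breaking ties arbitrarily, and give the index $j$ in position $\ell$ the weight $w_{ij}=\min\{1,(\Gamma_i-\ell+1)^+\}$. The weights sum to $\Gamma_i$, and a weight below one is followed only by zeros. With $w_{ij}=0$ for $j\notin J_i$, define the realization $\bab_i$ and its surplus $s_i=s_i(\theta)$ by
\begin{equation}\label{surplus}
\bar a_{ij}=a_{ij}-\sgn(\hat x_j)\alpha_{ij}w_{ij},\qquad s_i=\bab_i^\intercal\bxh-b_i=\sigma_i-\sum_jd_{ij}w_{ij}.
\end{equation}
In the notation of CK, $\bab_i$ is $\ba_i$, $\bab_i(\balpha_i,\bxh)$ or $\bab_i(\Gamma_i,\bxh)$, according to the setting.

\begin{lem}\label{lem:gap}
Fix an admissible $\theta$ in any of the three settings. The constraints have a solution if and only if $s_i\ge0$ for all $i\in I$. In that case every solution has gap at least $\min_is_i$, and for each $k\in I$ there is a solution with $(\bc,\bpi)=(\bab_k,\be_k)$, whose gap is $s_k$.
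\end{lem}

\begin{proof}
Any primal variables satisfying \eqref{P1} and any dual variables satisfying \eqref{D1}--\eqref{D2} obey, in each row $i$, the weak duality inequality
\begin{equation}\label{weak}
\sum_jd_{ij}\varphi_{ij}\le\sum_j(y_{ij}+z_i)\varphi_{ij}\le\pi_i\Big(\sum_jy_{ij}+\Gamma_iz_i\Big).
\end{equation}

\emph{The primal point.} Let $z_i$ be the largest $d_{ij}$ with $j\in J_i$ and $w_{ij}<1$, or zero if there is none. Set $u_{ij}=d_{ij}$ and $y_{ij}=(d_{ij}-z_i)^+$, so that \eqref{P1} holds. We have $w_{ij}=1$ when $d_{ij}>z_i$, and $w_{ij}=0$ when $d_{ij}<z_i$. Hence $y_{ij}=w_{ij}(d_{ij}-z_i)$, and summing over $j$ gives
\begin{equation}\label{tight}
\sum_jy_{ij}+\Gamma_iz_i=\sum_jd_{ij}w_{ij}=\sigma_i-s_i.
\end{equation}

\emph{The $k$-th dual point.} Set $\bpi=\be_k$ and $\varphi_{ij}=\pi_iw_{ij}$. Let $(\lambda_{ij},\mu_{ij})$ be $(0,\varphi_{ij})$ if $\hat x_j\ge0$, and $(\varphi_{ij},0)$ otherwise. Then \eqref{D} holds with $\bc=\bab_k$, and the gap is $s_k$.

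In RLO-IU, $w_{ij}=1$ for all $j\in J_i$, so these points also satisfy \eqref{IU}. If all $s_i\ge0$, then \eqref{tight} gives \eqref{P2}, so the primal point and the $k$-th dual point form a solution.

Conversely, take any solution. Applying \eqref{weak} to its primal part and the $k$-th dual point, and then using \eqref{P2}, gives $\sigma_k-s_k\le\sum_jy_{kj}+\Gamma_kz_k\le\sigma_k$. Thus $s_k\ge0$. Applying \eqref{weak} to its dual part and the primal point gives $\sum_jd_{ij}\varphi_{ij}\le\pi_i(\sigma_i-s_i)$. By \eqref{D3} and $|\lambda_{ij}-\mu_{ij}|\le\varphi_{ij}$,
\[
\bc^\intercal\bxh-\bb^\intercal\bpi\ge\sum_{i\in I}\Big(\pi_i\sigma_i-\sum_jd_{ij}\varphi_{ij}\Big)\ge\sum_{i\in I}\pi_is_i\ge\min_{i\in I}s_i.\qedhere
\]
\end{proof}

The main theorem follows at once. Let $F$ be the set of admissible $\theta$ with $s_i(\theta)\ge0$ for all $i\in I$.

\begin{thm}\label{thm:main}
In any of the three settings, define for $k\in I$
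\begin{align}
t_k&=\inf\{s_k(\theta)\colon\theta\in F\cap\bOmega\} && \text{for DG}, \label{subDG}\\
t_k&=\inf\{h(\theta)\colon\theta\in F,\ s_k(\theta)=0\} && \text{for SD}, \label{subSD}
\end{align}
and let $i^*\in\argmin_{k\in I}t_k$. The model has optimal value $t_{i^*}$; in particular, it is feasible if and only if some subproblem is. If $\theta^*$ solves subproblem $i^*$, the model has an optimal solution with
\[
\theta=\theta^*,\qquad\bc=\bab_{i^*},\qquad\bpi=\be_{i^*}.
\]
At this solution, $\bc$ and all realizations of all rows are nonzero, provided that each row $i$ satisfies
\begin{equation}\label{nontrivial}
\text{\emph{(a)} } |a_{ij}|>\alpha_{ij}\text{ for some }j\in J,\qquad\text{or}\qquad\text{\emph{(b)} } b_i>0\text{ and }\Gamma_i=|J_i|.
\end{equation}
\end{thm}

\begin{rmk}
The set $\bOmega$ and the function $h$ are arbitrary; convexity matters only for solving the subproblems. CK require their vectors $\bab_i(\cdot,\bx)$ to be nonzero for all $\bx\in\mathbb{R}^n$. Each of these is a realization, so the last assertion covers them.
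\end{rmk}

\begin{proof}
By Lemma \ref{lem:gap}, $\theta$ extends to a solution of the constraints exactly when $\theta\in F$, and the least gap of an extension is then $\min_ks_k(\theta)\ge0$. So DG minimizes $s_k(\theta)$ over pairs $(k,\theta)$ with $\theta\in F\cap\bOmega$, while SD minimizes $h(\theta)$ over pairs with $\theta\in F$ and $s_k(\theta)=0$. Minimizing over $\theta$ first gives the value $t_{i^*}$, and the lemma with $k=i^*$ supplies the solution.

Let $\tilde\ba$ be a realization of row $i$. Under (a), $\tilde a_j\ne0$. Under (b), $\tilde\ba^\intercal\bxh\ge\ba_i^\intercal\bxh-\sum_jd_{ij}=b_i+s_i>0$. Finally, $\bc$ is itself a realization.
\end{proof}

\subsection{Numerical example}

\begin{exmp}
In CK's Example 6, $\bxh=(-2,6)$, and the third row has $\ba_3=(-2,-1)$, $b_3=-10$, $\balpha_3=(2,1)$ and recovered budget $\Gamma_3=1.5$. Then $\sigma_3=8$, $(d_{31},d_{32})=(4,6)$ and $(w_{31},w_{32})=(0.5,1)$, so $s_3=0$. The primal point has $z_3=4$ and $(y_{31},y_{32})=(0,2)$, and both sides of \eqref{tight} equal $8$. The third dual point has $\bc=\bab_3=(-1,-2)$ and zero gap.
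\end{exmp}

\section{Nominal linear optimization}\label{sec:nlo}

In this setting $\bab_i=\ba_i$ and $s_i=\ba_i^\intercal\bxh-b_i$.

\subsection{Inverse optimization models}\label{sec:nlodg}

Subproblem \eqref{subDG} minimizes $\ba_k^\intercal\bxh-b_k$ subject to $\bA\in\bOmega$ and $\bA\bxh\ge\bb$. It is convex for convex $\bOmega$ and linear for polyhedral $\bOmega$. CK's Assumption 1 asks that each row be nonzero throughout this feasible set or have $b_i>0$, which gives \eqref{nontrivial}. Theorem \ref{thm:main} therefore yields their Theorem 1.

\subsubsection{Enforcing strong duality}\label{sec:nlosd}

Here $h(\bA)=\sum_{i\in I}\xi_i\norm{\ba_i-\bah_i}$ for an arbitrary norm, and $\bxh\ne\bzero$ as in CK. We take all $\xi_i\ge0$. (If some $\xi_i<0$ and $m\ge2$, the model is unbounded: keep another row active and move $\ba_i$ along $\bxh$.) Choose $\bv$ maximizing $\bv^\intercal\bxh$ subject to $\norm{\bv}=1$, and let $\norm{\bxh}^*>0$ be the maximum.

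\begin{thm}[CK's Theorem 2]\label{thm:nlosd}
Let $r_i=(\bah_i^\intercal\bxh-b_i)/\norm{\bxh}^*$, $f_i=\xi_i|r_i|$, $g_i=\xi_i(-r_i)^+$ and $i^*\in\argmin_{i\in I}\{f_i-g_i\}$. NLO-SD has optimal value $f_{i^*}+\sum_{i\ne i^*}g_i$, attained by
\[
\bc=\ba_{i^*}=\bah_{i^*}-r_{i^*}\bv,\qquad\ba_i=\bah_i+(-r_i)^+\bv\quad(i\ne i^*),\qquad\bpi=\be_{i^*}.
\]
If $b_i\ne0$ and $\bah_i\ne\bzero$ for all $i$, then $\bc$ and all $\ba_i$ are nonzero.
\end{thm}

\begin{proof}
The number $s_i/\norm{\bxh}^*$ differs from $r_i$ by at most $\norm{\ba_i-\bah_i}$, and it equals $r_i+\tau$ at $\ba_i=\bah_i+\tau\bv$. So the least cost of making $s_i=0$ is $f_i$, attained at $\tau=-r_i$, and the least cost of making $s_i\ge0$ is $g_i$, attained at $\tau=(-r_i)^+$. Subproblem \eqref{subSD} separates by rows, so $t_k=f_k-g_k+\sum_{i\in I}g_i$, and Theorem \ref{thm:main} applies. Each resulting row equals $\bah_i$ or satisfies $\ba_i^\intercal\bxh=b_i$, which proves the last claim.
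\end{proof}

The computation within a row is the hyperplane projection formula of \citet{mangasarian1999}, which CK also use.

\section{Robust linear optimization with interval uncertainty}\label{sec:iu}

In this setting $\bar a_{ij}=a_{ij}-\sgn(\hat x_j)\alpha_{ij}$, and
\[
s_i(\balpha)=\ba_i^\intercal\bxh-\sum_j\alpha_{ij}|\hat x_j|-b_i
\]
is affine in $\balpha$. CK's Assumption 5 asks that each row have $a_{ij}\ne0$ for some $j\notin J_i$, or $b_i>0$. This gives \eqref{nontrivial} for both models.

\subsection{Inverse optimization models}\label{sec:iudg}

Subproblem \eqref{subDG} minimizes $s_k(\balpha)$ subject to $\balpha\in\bOmega$, $\balpha\ge\bzero$ and $s_i(\balpha)\ge0$ for all $i$. It is convex for convex $\bOmega$ and linear for polyhedral $\bOmega$. This is the subproblem in CK's Theorem 3, which is therefore a case of Theorem \ref{thm:main}.

\subsubsection{Enforcing strong duality}\label{sec:iusd}

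Subproblem \eqref{subSD} minimizes $h(\balpha)=\sum_{i\in I}\xi_i\norm{\balpha_i-\hat{\balpha}_i}$ subject to $s_k(\balpha)=0$, $\balpha\ge\bzero$ and $s_i(\balpha)\ge0$ for all $i$. It is convex for nonnegative weights, and linear if the norm is also polyhedral. This is the subproblem in CK's Theorem 4, which follows in the same way.

\section{Robust linear optimization with cardinality constrained uncertainty}\label{sec:ccu}

Like CK, we assume $\sigma_i\ge0$ for all $i$; otherwise $F$ is empty, because $s_i\le\sigma_i$. By \eqref{surplus}, $s_i$ is a continuous nonincreasing function of $\Gamma_i$ alone. It starts at $\sigma_i$, and its slope on $[\ell-1,\ell]$ is minus the $\ell$-th largest $d_{ij}$. It therefore has a zero exactly when $i$ belongs to
\[
\hat I=\Big\{i\in I\colon\sigma_i\le\sum_jd_{ij}\Big\}.
\]
For $i\in\hat I$, the zeros form an interval $[\Glo_i,\Ghi_i]$, which can be read off after sorting the $d_{ij}$. For $i\notin\hat I$, put $\Ghi_i=|J_i|$. Then $F$ is the box
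\[
\bTheta=\{\bG\colon0\le\Gamma_i\le\Ghi_i,\ \forall i\in I\}.
\]
By Theorem \ref{thm:main}, RLO-CCU-DG is feasible if and only if $\bTheta\cap\bOmega\ne\varnothing$, and RLO-CCU-SD is feasible if and only if $\hat I\ne\varnothing$. CK state their theorems for the case in which $\Glo_i$ is the only zero of $s_i$ (their Assumption 8). We do not need this restriction.

\subsection{Inverse optimization models}\label{sec:ccudg}

\begin{thm}[CK's Theorem 5]\label{thm:ccudg}
For RLO-CCU-DG, Theorem \ref{thm:main} holds with subproblem $k$ written as
\[
t_k=\inf_{\bG,\bv}\Big\{\sigma_k-\sum_jd_{kj}v_j\colon\ \bzero\le\bv\le\be,\ \sum_jv_j\le\Gamma_k,\ \bG\in\bTheta\cap\bOmega\Big\}.
\]
\end{thm}

\begin{rmk}
These $m$ problems are convex for convex $\bOmega$ and linear for polyhedral $\bOmega$. CK's non-triviality hypothesis for both RLO-CCU models, their Assumption 9, is condition (a) of \eqref{nontrivial}.
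\end{rmk}

\begin{proof}
Fix $\bG$. The primal point in \eqref{tight} gives $\sum_jd_{kj}v_j\le\sum_j(y_{kj}+z_k)v_j\le\sigma_k-s_k$ for every feasible $\bv$, with equality at $v_j=w_{kj}$. Minimizing over $\bv$ thus leaves \eqref{subDG}.
\end{proof}

\subsubsection{Enforcing strong duality}\label{sec:ccusd}

Here $h(\bG)=\norm{\bG-\bGh}$, where $0\le\hat\Gamma_i\le|J_i|$ as in CK's Assumption 10, and we suppose $\hat I\ne\varnothing$. For $k\in\hat I$, subproblem \eqref{subSD} asks for a point of the box $\{\bG\in\bTheta\colon\Gamma_k\ge\Glo_k\}$ nearest to $\bGh$. This is a convex problem for every norm. CK's closed form clips each coordinate separately, which calls for a condition on the norm.

\begin{assumption}\label{as:norm}
$\norm{\bp}\le\norm{\bq}$ whenever $\bzero\le\bp\le\bq^+$.
\end{assumption}

\noindent
Since $\bq^+\le|\bq|$, this holds for every monotonic norm in the sense of \citet{bauer1961}, meaning that $|\bp|\le|\bq|$ implies $\norm{\bp}\le\norm{\bq}$. All weighted $L_p$ norms qualify. Proposition \ref{pro:sharp} in the appendix shows that the assumption cannot be weakened.

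\begin{thm}[CK's Theorem 6, corrected]\label{thm:ccusd}
Let $\Gamma^\circ_i=\min\{\hat\Gamma_i,\Ghi_i\}$ for $i\in I$, and let
\[
\bG^{(k)}=\bG^\circ+(\Glo_k-\Gamma^\circ_k)^+\be_k\quad(k\in\hat I),\qquad i^*\in\argmin_{k\in\hat I}\norm{\bG^{(k)}-\bGh}.
\]
Under Assumption \ref{as:norm}, RLO-CCU-SD has optimal value $\norm{\bG^{(i^*)}-\bGh}$ and an optimal solution with $\bG=\bG^{(i^*)}$, $\bc=\bab_{i^*}$ and $\bpi=\be_{i^*}$. If every row satisfies \eqref{nontrivial}, then $\bc$ and all realizations are nonzero.
\end{thm}

\begin{rmk}
To recover CK's formula, let $f_i=\Glo_i-\hat\Gamma_i$ on $\hat I$, $f_i=0$ elsewhere, and $g_i=\min\{f_i,0\}$. When $\Glo_i=\Ghi_i$ on $\hat I$, we have $\bG^{(k)}-\bGh=\mathbf{g}+(f_k-g_k)\be_k$.
\end{rmk}

\begin{proof}
Each $\bG^{(k)}$ is feasible for subproblem $k$. By Theorem \ref{thm:main}, it suffices to show that for any $\bG$ feasible for some subproblem, one of the $\bG^{(k)}$ is at least as close to $\bGh$.

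If $\hat\Gamma_k>\Ghi_k$ for some $k$, then $k\in\hat I$ and $\bG^{(k)}=\bG^\circ$. Since $\bG\in\bTheta$,
\[
\bzero\le\bGh-\bG^{(k)}\le(\bGh-\bG)^+.
\]
Otherwise $\bG^\circ=\bGh$. Choose $k\in\hat I$ with $\Gamma_k\ge\Glo_k$; then
\[
\bzero\le\bG^{(k)}-\bGh=(\Glo_k-\hat\Gamma_k)^+\be_k\le(\bG-\bGh)^+.
\]
In both cases Assumption \ref{as:norm} gives $\norm{\bG^{(k)}-\bGh}\le\norm{\bG-\bGh}$.
\end{proof}

\subsection{Numerical example}

\begin{exmp}[\textbf{RLO-CCU-SD with a non-monotonic norm}]\label{ex:counter}
Let $m=2$, $n=1$, $\hat x_1=1$, $\bb=(1,0)$ and $\bGh=(0,0)$. In both rows let $J_i=\{1\}$, $a_{i1}=2$ and $\alpha_{i1}=1$. Then $s_1=1-\Gamma_1$ and $s_2=2-\Gamma_2$, so $\hat I=\{1\}$, and the feasible budgets are $(1,\Gamma_2)$ with $0\le\Gamma_2\le1$. CK's Assumptions 7--10 hold, and their Theorem 6 returns $(1,0)$. For the norm $\norm{\bq}=|q_1|+|q_1-q_2|$, this point has objective value $2$, whereas $(1,1)$ has value $1$.
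\end{exmp}

\section{Conclusion}

The six models of Chan and Kaw are tractable for one reason: once the constraint parameters are fixed, the least normalized duality gap is the least worst-case surplus. Weak duality proves this directly, and what remains is to write down the surplus in each setting and, for the closed forms, to project onto a hyperplane, a half-space or a box. The argument relies on the cost vector being unrestricted. Under side constraints on $\bc$, the lower bound of Lemma \ref{lem:gap} survives, but the dual points that attain it may be excluded.

\appendix

\section{RLO-CCU-SD with Assumption \ref{as:norm} violated}

This appendix is not needed for the proofs above. It shows that Theorem \ref{thm:ccusd} covers every norm for which CK's Theorem 6 is true.

\begin{pro}\label{pro:sharp}
For every norm on $\mathbb{R}^m$ that violates Assumption \ref{as:norm}, there is a feasible instance of RLO-CCU-SD, satisfying CK's Assumptions 7--10, in which no $\bG^{(k)}$ is optimal.
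\end{pro}

\begin{proof}
Take $\bzero\le\bp\le\bq^+$ with $\norm{\bq}<\norm{\bp}$, and scale both vectors so that all $|q_i|\le1/2$. Let $n=1$ and $\hat x_1=1$. In every row let $J_i=\{1\}$, $a_{i1}=2$, $\alpha_{i1}=1$ and $\hat\Gamma_i=1/2$. Put $b_i=3/2+p_i$ if $p_i>0$, and $b_i=0$ otherwise.

Then $s_i=1/2-p_i-\Gamma_i$ if $p_i>0$, and $s_i=2-\Gamma_i>0$ otherwise. Hence $\hat I=\{i\colon p_i>0\}\ne\varnothing$, and $\Glo_i=\Ghi_i=1/2-p_i$ on $\hat I$. The four assumptions hold, because $\sigma_i\ge0$, each zero is unique, $|a_{i1}|>\alpha_{i1}$ and $\hat\Gamma_i\in[0,1]$. Every $\bG^{(k)}$ equals $\bGh-\bp$ and has objective value $\norm{\bp}$.

Now let $\tau=\max_{i\in\hat I}p_i/q_i\in(0,1]$ and $\bG=\bGh-\tau\bq\in[0,1]^m$. For $i\in\hat I$ we have $s_i=\tau q_i-p_i\ge0$, with equality at a maximizing index. By Lemma \ref{lem:gap}, $\bG$ extends to a feasible solution, and its objective value is $\tau\norm{\bq}<\norm{\bp}$.
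\end{proof}

\end{document}
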